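# Nonparametric Bayesian Calibration of Computer Models from Asynchronous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi et al. derived a formula for the nonparametric Bayesian posterior density of the parameters of a computer model when all outputs are recorded together and the model has a Jacobian of full row rank. We extend their theorem to any finite number of experiments whose outputs are recorded on different trials, with no bound on the total output dimension. We prove that repeated application of their formula converges to the solution of least relative entropy whenever some solution has finite relative entropy. This establishes the convergence of iterative proportional fitting on arbitrary measurable spaces without regularity conditions. When each pair of experiments has a Jacobian of full row rank, we prove that the posterior density has a closed form with one factor for each experiment. A real analytic example shows that this condition cannot be dropped. We also construct a strongly consistent estimator.

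## 1. Introduction

A ***computer model*** $Q$ maps physical parameters $\lambda\in\Lambda\subset\mathbb R^n$ to quantities $Q(\lambda)\in\mathbb R^m$ that can be measured in the field. When the parameters change from trial to trial, the ***calibration problem*** is to infer their distribution from the distribution of the measurements. Many parameter distributions explain the same measurements, and a prior is used to select one.

Shi, Yang, Chi, Bingham, Butler, Estep and Wang [26] make the selection by disintegrating the prior along the level sets of $Q$. Given a prior density $\rho_{\mathrm p}$ and a data density $\rho_{\mathcal D}$, their main result [26, Theorem 3.5] identifies the posterior density as

$$
\rho_\Lambda(\lambda)=\rho_{\mathrm p}(\lambda)\,\frac{\rho_{\mathcal D}(Q(\lambda))}{\tilde\rho_{\mathrm p,\mathcal D}(Q(\lambda))},
\qquad
\tilde\rho_{\mathrm p,\mathcal D}(q)=\int_{Q^{-1}(q)}\frac{\rho_{\mathrm p}}{\sqrt{\det(J_QJ_Q^\top)}}\,ds. \tag{1.1}
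$$

The formula needs the joint density of all $m$ outputs. It also needs the Jacobian $J_Q$ to have rank $m$, which forces $m\le n$.

### 1.1. Asynchronous data and Bayesian calibration

Both requirements fail in common designs. If measuring a specimen destroys it, then measurements at $r$ different times come from different specimens. The data determine the distribution of each output $Q_1,\dots,Q_r$ but not their joint distribution, and $r$ may be much larger than $n$. We call such data ***asynchronous***. Their treatment is listed as an important open problem in [26, Sec. 6].

One can apply (1.1) to each experiment in turn, but each application generally spoils the fit to the earlier experiments. This raises two questions. Does the process converge, and does its limit have a formula like (1.1)?

### 1.2. Overview of the results

Our main result, Theorem 3.2, answers both questions and contains [26, Theorem 3.5] as the case $r=1$. It rests on two general theorems.

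Theorem 2.3 assumes only measurability. It states that the least relative entropy of a solution equals the sum of the relative entropies of the successive updates. When this number is finite, the updates converge to the minimizer.

Theorem 3.3 states that sums $\sum_i f_i(X_i)$ of measurable functions form a space that is closed under convergence in probability, provided each *pair* $(X_i,X_j)$ has a density with respect to the product of its marginals. The full joint law may be singular, as it is for a smooth model with more outputs than parameters.

As a consequence of the first theorem, we extend the strong consistency result of [26] to asynchronous data and remove its smoothness hypotheses.

### 1.3. Related research

**Calibration by disintegration.** Density ratio formulas preceding (1.1) appear in Bayesian melding [19] and data-consistent inversion [3]. Prasadan, Estep and Bingham [21] prove stability of the solution in [26], and [20] treats stochastic control parameters.

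Jiang et al. [15] propose iterating the update for several push-forward constraints, give a convergence analysis, and relate the limit to entropy minimization. The iteration is therefore not new in calibration. We know [15] only in summary and have not compared its hypotheses with ours in detail.

**Iterative proportional fitting.** The iteration is a form of the procedure of Deming and Stephan [7], considered for densities by Kullback [17]. Csiszár [6] established existence and uniqueness of the entropy minimizer and proved convergence on finite spaces. Rüschendorf [23] records the conjecture that convergence holds in general, and proves it for two marginals under regularity conditions.

Later results cover two marginals under integrability conditions on the reference density [14, 18], and several marginals when the reference density with respect to the product measure is bounded above and below [4, 9]. Eckstein and Lakhal [10] treat general linear constraints under boundedness and closedness conditions. Several of these papers give rates. Theorem 2.3 gives no rate, but needs none of these conditions.

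**Factorization of entropy minimizers.** The product form of the minimizer depends on whether a limit of sums $\sum_i f_i(X_i)$ is again such a sum with measurable terms [1, 12, 24, 25]. This can fail. The positive results for convergence in probability that we know, and the solution of the multimarginal Schrödinger system in [5], assume that the full joint law has a density with respect to a product measure. To our knowledge, the pairwise criterion in Theorem 3.3 is new.

**Ideas used in the proofs.** We balance accumulated steps of size $o(\sqrt k)$ against residuals of size $o(1/\sqrt k)$ along a subsequence. This adapts a Hilbert space argument of Jones [16] for projection pursuit. The use of compact conditional expectation operators to close sum spaces in $L^2$ is familiar from Breiman and Friedman [2]. Our additions are the truncation and localization arguments that carry these ideas to relative entropy and to convergence in probability.

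### 1.4. Outline

Section 2 formulates the problem and constructs the posterior. Section 3 gives its density, and Sec. 4 gives an estimator. Examples and conclusions follow in Secs. 5 and 6. The proofs are collected in the appendix.

## 2. Formulation of the calibration problem

### 2.1. The asynchronous calibration problem

We write $QP$ for the push-forward of a measure $P$ by a map $Q$, and $\chi_A$ for the indicator function of $A$. The total variation norm $\|P-R\|$ is the $L^1$ distance between densities. The ***relative entropy*** is $D(P\|R)=\int\log(dP/dR)\,dP$ if $P\ll R$, and is $\infty$ otherwise.

**Assumption 2.1.** The prior $P_{\mathrm p}$ is a probability measure on a measurable space $(\Lambda,\mathcal B_\Lambda)$. For $1\le i\le r$, $Q_i$ is a measurable map from $\Lambda$ to a measurable space $\mathcal D_i$, and $\nu_i$ is a probability measure on $\mathcal D_i$.

Here $\nu_i$ is the distribution of the data from experiment $i$. Infinite dimensional spaces are allowed.

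**Definition 2.2 (Asynchronous calibration problem).** Find a probability measure $P$ on $\Lambda$ with $Q_iP=\nu_i$ for every $i$. We denote the set of solutions by $\mathcal P$.

If every trial draws its parameters from one ***trial generating distribution*** $P^{\mathrm t}_\Lambda$, then $P^{\mathrm t}_\Lambda\in\mathcal P$.

### 2.2. Disintegration and successive updates

For a probability measure $P$ with $\nu_i\ll Q_iP$, define the ***update*** $U_iP$ by

$$
d(U_iP)(\lambda)=\frac{d\nu_i}{d(Q_iP)}(Q_i(\lambda))\,dP(\lambda).
$$

Then $Q_iU_iP=\nu_i$. If $P$ disintegrates into conditional probabilities $P(\cdot\,|\,q)$ along $Q_i$, then $U_iP=\int P(\cdot\,|\,q)\,d\nu_i(q)$. Thus $U_iP$ is the posterior of [26] for the prior $P$ and experiment $i$.

A ***schedule*** is a sequence $i_1,i_2,\dots$ in $\{1,\dots,r\}$ such that, for some $L$, every $L$ consecutive terms include all $r$ indices. The cyclic order is an example. Set

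$$
P_0=P_{\mathrm p},\qquad P_k=U_{i_k}P_{k-1},\qquad e_k=D(\nu_{i_k}\|Q_{i_k}P_{k-1}).
$$

If an update is undefined, the corresponding $e_k$ is infinite. In that case we stop and set $\sum_ke_k=\infty$.

### 2.3. Bayesian solution

The following theorem is proved in Sec. A.1.

**Theorem 2.3 (convergence of the updates).** *Under Assumption 2.1, every schedule satisfies*

$$
\inf_{P\in\mathcal P}D(P\|P_{\mathrm p})=\sum_{k\ge1}e_k\quad\text{in }[0,\infty], \tag{2.1}
$$

*where $\inf\emptyset=\infty$. If this value is finite, the infimum is attained at a unique $P_*\in\mathcal P$, and*

$$
\tfrac12\|P_*-P_k\|^2\le D(P_*\|P_k)=\sum_{l>k}e_l\longrightarrow0. \tag{2.2}
$$

*In that case, every $P\in\mathcal P$ with $D(P\|P_{\mathrm p})<\infty$ satisfies $P\ll P_*$.*

Existence, uniqueness and the last assertion are due to Csiszár [6]. The contribution here is (2.1) and (2.2).

No entropy condition is imposed in [26]. To retain that generality, we impose ours only after the first update.

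**Assumption 2.4.** We have $\nu_1\ll Q_1P_{\mathrm p}$, and some $P\in\mathcal P$ satisfies $D(P\|U_1P_{\mathrm p})<\infty$. We call such a solution ***admissible***.

Under this assumption, the ***posterior*** $P_\Lambda$ is the minimizer of $D(\cdot\|U_1P_{\mathrm p})$ on $\mathcal P$. Theorem 2.3, applied with the prior $U_1P_{\mathrm p}$, shows that $P_k\to P_\Lambda$ for every schedule with $i_1=1$. We use such schedules in Secs. 3–5.

If some solution, such as $P^{\mathrm t}_\Lambda$, has finite entropy relative to $P_{\mathrm p}$, then Assumption 2.4 holds by (A.2) below. In this case $P_\Lambda=P_*$, so the labeling of the experiments is immaterial. If $r=1$ and $\nu_1\ll Q_1P_{\mathrm p}$, then $U_1P_{\mathrm p}$ is admissible and is the posterior.

## 3. Properties of the posterior

### 3.1. Integrals over generalized contours

Let $\Lambda\subset\mathbb R^n$ be a Borel set, with Lebesgue measure $\mu_\Lambda$. We call a Borel map $F$ from a neighborhood of $\Lambda$ to $\mathbb R^m$ ***geometrically distinct (GD)*** if it is differentiable with a Jacobian of rank $m$ at almost every point of $\Lambda$. This is weaker than [26, Assumption 3.1].

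For a Borel function $\rho\ge0$ on $\Lambda$, put

$$
\mathcal C_F[\rho](q)=\int_{F^{-1}(q)}\frac{\rho}{\sqrt{\det(J_FJ_F^\top)}}\,ds.
$$

Here $ds$ is $(n-m)$-dimensional Hausdorff measure, restricted to the points of $\Lambda$ at which $F$ is differentiable with rank $m$. That set is a countable disjoint union of measurable sets on which $F$ is Lipschitz [11, 3.1.8]. Applying the coarea formula [11, 3.2.12] to a Lipschitz extension on each piece gives

$$
\int_{F^{-1}(B)}\rho\,d\mu_\Lambda=\int_B\mathcal C_F[\rho](q)\,dq\qquad\text{for Borel }B\subset\mathbb R^m. \tag{3.1}
$$

### 3.2. A posterior density

**Assumption 3.1.** $\Lambda\subset\mathbb R^n$ is Borel, $\mathcal D_i=\mathbb R^{m_i}$, and each $Q_i$ is GD. The measures $P_{\mathrm p}$ and $\nu_i$ have Lebesgue densities $\rho_{\mathrm p}$ and $\rho_{\mathcal D_i}$.

In the next statement, a quotient is defined to be zero unless its numerator and denominator both lie in $(0,\infty)$. The proof is in Sec. A.3.

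**Theorem 3.2 (posterior density).** *Under Assumptions 2.1, 2.4 and 3.1, the posterior has a Lebesgue density $\rho_\Lambda$ with the following properties.*

1. *Set $\rho_0=\rho_{\mathrm p}$ and, with $i=i_k$,*

$$
\rho_k(\lambda)=\rho_{k-1}(\lambda)\,\frac{\rho_{\mathcal D_i}(Q_i(\lambda))}{\mathcal C_{Q_i}[\rho_{k-1}](Q_i(\lambda))}. \tag{3.2}
$$

*Then, for $k\ge1$, $\ \|\rho_k-\rho_\Lambda\|_{L^1}^2\le2\sum_{l>k}e_l\to0$.*

2. *Suppose also that $(Q_i,Q_j)$ is GD whenever $i\ne j$, and let $S=\{\rho_\Lambda>0\}$. There are Borel functions $w_i:\mathbb R^{m_i}\to[0,\infty)$ such that*

$$
\rho_\Lambda(\lambda)=\chi_S(\lambda)\,\rho_{\mathrm p}(\lambda)\prod_{i=1}^rw_i(Q_i(\lambda))\qquad\mu_\Lambda\text{-a.e.} \tag{3.3}
$$

*and, for almost every $q\in\mathbb R^{m_i}$,*

$$
w_i(q)=\frac{\rho_{\mathcal D_i}(q)}{\tilde\rho_i(q)},\qquad
\tilde\rho_i(q)=\int_{Q_i^{-1}(q)}\frac{\chi_S\,\rho_{\mathrm p}\prod_{j\ne i}w_j(Q_j)}{\sqrt{\det(J_{Q_i}J_{Q_i}^\top)}}\,ds. \tag{3.4}
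$$

3. *Every admissible solution is concentrated on $S$. If some admissible solution has a density that is positive a.e. on $\{\rho_{\mathrm p}\prod_i\rho_{\mathcal D_i}(Q_i)>0\}$, then $\chi_S$ can be omitted from (3.3) and (3.4).*

For $r=1$, the condition on pairs is empty and $U_1P_{\mathrm p}$ satisfies the condition in part 3. Then (3.3) and (3.4) are exactly (1.1). The hypothesis on the prior in [26] is used there to ensure $\tilde\rho_{\mathrm p,\mathcal D}>0$ on the range of $Q$, which gives $\nu_1\ll Q_1P_{\mathrm p}$. Hence Theorem 3.2 contains [26, Theorem 3.5].

For scalar outputs, part 2 asks only that no two gradients be parallel on a set of positive measure. Two parameters therefore suffice for arbitrarily many experiments.

The passage from the infinite product generated by (3.2) to the finite product (3.3) uses the next theorem, which is proved in Sec. A.2.

**Theorem 3.3 (closedness of sums).** *Let $X_1,\dots,X_r$ be random elements on a probability space $(\Omega,P)$, with laws $\nu_1,\dots,\nu_r$. Suppose that the law of $(X_i,X_j)$ is absolutely continuous with respect to $\nu_i\otimes\nu_j$ whenever $i\neq j$. Then*

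$$
\Big\{\sum_{i=1}^rf_i(X_i):\ f_i\text{ real valued and measurable}\Big\}
$$

*is closed under convergence in probability.*

### 3.3. Maximum entropy

Suppose that $0<\mu_\Lambda(\Lambda)<\infty$, that the prior is uniform, and that some solution has finite entropy relative to it. A solution $P$ with density $\rho$ satisfies

$$
D(P\|P_{\mathrm p})=\log\mu_\Lambda(\Lambda)+\int\rho\log\rho\,d\mu_\Lambda.
$$

So the limit of (3.2) is the unique solution density of maximum entropy. This is the counterpart of [26, Theorem 3.6] for asynchronous data.

## 4. Estimating the posterior

Let $\mathcal D_i=\mathbb R^{m_i}$, and let $\hat\nu_{i,K}$ be the empirical measure of the first $K$ terms of an i.i.d. sequence from $\nu_i$. Partition $\mathbb R^{m_i}$ into a grid of cubes $I$ of side $\tau_K$, where $\tau_K\to0$ and $K\tau_K^{m_i}\to\infty$. For a finite measure $P$, define

$$
(\hat U_{i,K}P)(A)=\sum_I\hat\nu_{i,K}(I)\,\frac{P(A\cap Q_i^{-1}(I))}{P(Q_i^{-1}(I))},
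$$

omitting terms with zero denominator.

Let $\hat P_{\mathrm p,N}$ be the empirical measure of the first $N$ terms of an i.i.d. sequence from the prior, independent of the data. Our estimator is

$$
\hat P_{k,K,N}=\hat U_{i_k,K}\cdots\hat U_{i_1,K}\,\hat P_{\mathrm p,N}.
$$

Each step reweights the same $N$ points, so the iteration needs no further model runs. For $r=k=1$, this is the importance sampling estimator of [26].

**Theorem 4.1.** *Under Assumptions 2.1 and 2.4, suppose that each $\nu_i$ has a Lebesgue density. For every $A\in\mathcal B_\Lambda$,*

$$
\lim_{k\to\infty}\lim_{K\to\infty}\lim_{N\to\infty}\hat P_{k,K,N}(A)=P_\Lambda(A)\quad\text{a.s.}
$$

The proof is in Sec. A.4. In contrast to [26, Theorem 4.3], no differentiability, continuity or boundary condition is needed.

## 5. Examples

The first example applies Theorem 3.2. The others show the limits of its conclusions.

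**Example 5.1 (exponential decay).** We observe the model of [26, Example 5.1] at distinct times $T_1,\dots,T_r>0$, on separate trials. Thus $\Lambda=[0,1]^2$ and $Q_i(\lambda)=\lambda_1e^{-\lambda_2T_i}$. Every pair is GD, because

$$
\det J_{(Q_i,Q_j)}=\lambda_1(T_i-T_j)e^{-\lambda_2(T_i+T_j)}.
$$

Take the uniform prior and any bounded, a.e. positive trial generating density, such as the product of Beta densities in [26]. Theorem 3.2 gives $\rho_\Lambda=\prod_iw_i(Q_i)$, where

$$
w_i(q)\int_0^{\min\{1,\,T_i^{-1}\log(1/q)\}}e^{T_it}\prod_{j\ne i}w_j\big(qe^{(T_i-T_j)t}\big)\,dt=\rho_{\mathcal D_i}(q)
$$

for a.e. $q\in(0,1)$. For $r\ge3$, the outputs lie on a surface in $\mathbb R^r$ and have no joint density.

**Example 5.2 (the condition on pairs cannot be dropped).** We use a classical small divisor construction; compare [13]. Put

$$
n_1=2,\qquad n_{j+1}=2^{n_j^2},\qquad\alpha=\sum_j\frac1{n_j},\qquad\beta_j=n_j\sum_{l>j}\frac1{n_l}.
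$$

Then $n_j\alpha\equiv\beta_j\pmod 1$ and $1/n_{j+1}\le\beta_j\le2n_j2^{-n_j^2}$. In particular, $\alpha$ is irrational. The function

$$
\psi(x)=\sum_j j!\,\big[\cos2\pi n_jx-\cos2\pi n_j(x-\alpha)\big]
$$

is real analytic, since its $j$th term has frequency $n_j$ and amplitude at most $2\pi j!\beta_j$. It satisfies $\psi(\alpha-x)=-\psi(x)$.

On $\Lambda=[0,1]^2$, write $x=\lambda_1$ modulo $1$. Take the uniform prior, the trial generating density $\rho^{\mathrm t}\propto e^{\psi(x)/2}$, and

$$
Q_1=\cos2\pi x,\qquad Q_2=\cos2\pi(x-\alpha/2).
$$

Each $Q_i$ is GD, so part 1 of Theorem 3.2 applies. The iterates depend only on $x$, and hence so does $\rho_\Lambda$. The difference $\rho_\Lambda-\rho^{\mathrm t}$ has zero push-forward under both maps, so it is odd under both $x\mapsto-x$ and $x\mapsto\alpha-x$. It is therefore invariant under the irrational rotation by $\alpha$, hence constant, hence zero.

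Suppose that (3.3) holds. Taking logarithms gives $\psi/2=F_1+F_2$ a.e., where $F_1,F_2$ are measurable and finite a.e., $F_1(-x)=F_1(x)$ and $F_2(\alpha-x)=F_2(x)$. Subtracting this identity at $x$ and at $\alpha-x$ gives $\psi(x)=F_1(x)-F_1(x-\alpha)$. By telescoping,

$$
F_1(x)-F_1(x-N\alpha)=\sum_jj!\,\big[\cos2\pi n_jx-\cos2\pi(n_jx-N\beta_j)\big]\quad\text{a.e.}
$$

Take $N=\lfloor1/(2\beta_J)\rfloor$, divide by $J!$, and let $J\to\infty$. The left side tends to zero in measure. On the right, the terms with $j<J$ contribute $O(1/J)$. The terms with $j>J$ contribute at most $2\pi\sum_{j>J}j!\,n_j^22^{-n_j^2}\to0$. Since $N\beta_J\to1/2$, the right side equals $2\cos2\pi n_Jx+o(1)$ uniformly, which is a contradiction.

Thus (3.3) can fail for two analytic GD outputs and a positive analytic posterior density.

**Example 5.3 (the indicator can be necessary).** Let $\Lambda=[0,2]^2\setminus(1,2]^2$ with the uniform prior, let $Q_i=\lambda_i$, and let $\nu_1,\nu_2$ be uniform on $[0,2]$. The uniform distribution on the two off-diagonal unit squares is a solution. Every solution gives each of those squares mass $1/2$, and so vanishes on $[0,1]^2$. Both $w_1$ and $w_2$ must be positive a.e. on $[0,2]$, so $\chi_S$ cannot be omitted.

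**Example 5.4 (the product form does not identify the posterior).** We use a pair of couplings from [22]. Let $\Pr(Z=k)=2^{-k-1}$ for $k\ge0$. Let $\pi_0$ be the law of $(2^Z,2^Z,-2^{Z+1})$. Let $\pi_1$ be the equal mixture of the laws of $(2^{Z+1},1,-2^{Z+1})$ and $(1,2^{Z+1},-2^{Z+1})$. These measures have the same marginals, but the coordinates sum to $0$ under $\pi_0$ and to $1$ under $\pi_1$.

Choose disjoint nondegenerate intervals $I_z\subset[0,1]$, $z\in\mathbb Z$, and let $\zeta=z$ on $I_z$. Spreading each atom uniformly over the corresponding box gives measures $R_0,R_1$ on $[0,1]^3$. Take $Q_i=\lambda_i$, $P_{\mathrm p}=(R_0+R_1)/2$ and $\nu_i=Q_iP_{\mathrm p}$. The posterior is the prior. Yet for every real $t$,

$$
\frac2{1+e^t}\Big(\prod_{i=1}^3e^{t\zeta(\lambda_i)}\Big)P_{\mathrm p}=\frac{R_0+e^tR_1}{1+e^t}
$$

is a solution of product form. Consequently, Theorem 2.3 cannot be proved merely by showing that the limit points of the iteration are solutions of product form.

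## 6. Conclusion

The posterior density formula of [26] extends to asynchronous data from any finite number of experiments. Successive updates converge whenever a solution of finite relative entropy exists. Their limit has one factor for each experiment when the experiments are geometrically distinct in pairs.

For $r>1$, the factors satisfy a coupled system, and the iteration selects the posterior among its solutions. We have not obtained rates of convergence or extended the continuity theorem of [26] to $r>1$.

## References

[1] J. M. Borwein and A. S. Lewis, *Decomposition of multivariate functions*, Canad. J. Math., 44 (1992), pp. 463–482.

[2] L. Breiman and J. H. Friedman, *Estimating optimal transformations for multiple regression and correlation*, J. Amer. Statist. Assoc., 80 (1985), pp. 580–598.

[3] T. Butler, J. Jakeman, and T. Wildey, *Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems*, SIAM J. Sci. Comput., 40 (2018), pp. A984–A1011.

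[4] G. Carlier, *On the linear convergence of the multimarginal Sinkhorn algorithm*, SIAM J. Optim., 32 (2022), pp. 786–794.

[5] G. Carlier and M. Laborde, *A differential approach to the multi-marginal Schrödinger system*, SIAM J. Math. Anal., 52 (2020), pp. 709–717.

[6] I. Csiszár, *I-divergence geometry of probability distributions and minimization problems*, Ann. Probab., 3 (1975), pp. 146–158.

[7] W. E. Deming and F. F. Stephan, *On a least squares adjustment of a sampled frequency table when the expected marginal totals are known*, Ann. Math. Statist., 11 (1940), pp. 427–444.

[8] L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View*, Wiley, 1985.

[9] S. Di Marino and A. Gerolin, *An optimal transport approach for the Schrödinger bridge problem and convergence of Sinkhorn algorithm*, J. Sci. Comput., 85 (2020), 27.

[10] S. Eckstein and A. Lakhal, *Exponential convergence of general iterative proportional fitting procedures*, preprint, 2025.

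[11] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[12] H. Föllmer and N. Gantert, *Entropy minimization and Schrödinger processes in infinite dimensions*, Ann. Probab., 25 (1997), pp. 901–926.

[13] H. Furstenberg, *Strict ergodicity and transformation of the torus*, Amer. J. Math., 83 (1961), pp. 573–601.

[14] P. Ghosal and M. Nutz, *On the convergence rate of Sinkhorn's algorithm*, arXiv:2212.06000.

[15] T. Jiang, T. Butler, T. Wildey, T. Kutta, and H. Wang, *Iterative data-consistent inversion with multiple push-forward constraints*, preprint.

[16] L. K. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist., 15 (1987), pp. 880–882.

[17] S. Kullback, *Probability densities with given marginals*, Ann. Math. Statist., 39 (1968), pp. 1236–1243.

[18] M. Nutz and J. Wiesel, *Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm*, Ann. Probab., 51 (2023), pp. 699–722.

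[19] D. Poole and A. E. Raftery, *Inference for deterministic simulation models: The Bayesian melding approach*, J. Amer. Statist. Assoc., 95 (2000), pp. 1244–1255.

[20] A. Prasadan, S. Basu, F. Yazdi, D. Bingham, and D. Estep, *Non-parametric model calibration with stochastic control parameters*, arXiv:2607.16975.

[21] A. Prasadan, D. Estep, and D. Bingham, *Continuity of the solution of a non-parametric Bayesian statistical calibration procedure*, arXiv:2603.20665.

[22] G. Puccetti, P. Rigo, B. Wang, and R. Wang, *Centers of probability measures without the mean*, J. Theoret. Probab., 32 (2019), pp. 1482–1501.

[23] L. Rüschendorf, *Convergence of the iterative proportional fitting procedure*, Ann. Statist., 23 (1995), pp. 1160–1174.

[24] L. Rüschendorf and W. Thomsen, *Note on the Schrödinger equation and I-projections*, Statist. Probab. Lett., 17 (1993), pp. 369–375.

[25] L. Rüschendorf and W. Thomsen, *Closedness of sum spaces and the generalized Schrödinger problem*, Theory Probab. Appl., 42 (1998), pp. 483–494.

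[26] H. Shi, L. Yang, J. Chi, D. Bingham, T. Butler, D. Estep, and H. Wang, *Nonparametric Bayesian calibration of computer models*, arXiv:2509.22597.

## Appendix A. Proofs

### A.1. Proof of Theorem 2.3

Let $h(\nu',\nu)=\big(\int(\sqrt{d\nu'}-\sqrt{d\nu})^2\big)^{1/2}$ be the Hellinger distance. It is a metric, it does not increase under push-forward, and $h^2\le D$. For bounded measurable $\varphi$ and measurable $B$, with $h=h(\nu',\nu)$,

$$
\Big|\int\varphi\,d\nu'-\int\varphi\,d\nu\Big|\le2\|\varphi\|_{L^2(\nu)}h+\sup|\varphi|\,h^2,
\qquad \nu'(B)\le2\nu(B)+2h^2. \tag{A.1}
$$

The first bound follows from the identity $a-b=2\sqrt b(\sqrt a-\sqrt b)+(\sqrt a-\sqrt b)^2$ and the Cauchy–Schwarz inequality. The second follows from $a\le2b+2(\sqrt a-\sqrt b)^2$.

When the $k$th update is defined, choose a finite version $v_k$ of $d\nu_{i_k}/d(Q_{i_k}P_{k-1})$ and set $u_k=\log v_k\in[-\infty,\infty)$. Then $u_k$ is finite $\nu_{i_k}$-a.e., and

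$$
e_k=\int u_k\,d\nu_{i_k}=D(P_k\|P_{k-1}),\qquad\int e^{-u_k}\,d\nu_{i_k}\le1.
$$

**Step 1: the sum is at most the infimum.** Let $P\in\mathcal P$ satisfy $D(P\|P_{k-1})<\infty$. Relative entropy does not increase under push-forward, so $e_k<\infty$. Hence $P_k$ is defined and $u_k\in L^1(\nu_{i_k})$. Since $v_k(Q_{i_k})>0$ $P$-a.s., we have $P\ll P_k$ and

$$
D(P\|P_k)=D(P\|P_{k-1})-\int u_k(Q_{i_k})\,dP=D(P\|P_{k-1})-e_k.
$$

By induction, every $P\in\mathcal P$ with $D(P\|P_{\mathrm p})<\infty$ satisfies

$$
D(P\|P_k)=D(P\|P_{\mathrm p})-\sum_{l\le k}e_l. \tag{A.2}
$$

Thus $E:=\sum_ke_k$ is at most the infimum in (2.1). For the rest of the proof we assume $E<\infty$, and we construct a solution with relative entropy at most $E$.

**Step 2: growth of the accumulated factors.** Put $f_{i,k}=\sum_{l\le k,\,i_l=i}u_l$. Then

$$
p_k:=\frac{dP_k}{dP_{\mathrm p}}=\exp\sum_if_{i,k}(Q_i),\qquad\sum_i\int f_{i,k}\,d\nu_i=\sum_{l\le k}e_l. \tag{A.3}
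$$

Let $\Phi_k(t)=\min\{t^2/k,|t|\}$. We claim that

$$
\eta_k:=\sum_i\int\Phi_k(f_{i,k})\,d\nu_i\longrightarrow0. \tag{A.4}
$$

The elementary inequality $u+e^{-u}-1\ge\frac13\min\{u^2,|u|\}$ gives

$$
\int\min\{u_l^2,|u_l|\}\,d\nu_{i_l}\le3e_l.
$$

Fix $i$. We have $|f_{i,k}|\le a_k+b$, where

$$
a_k=\sum_{l\le k,\ i_l=i}|u_l|\chi_{\{|u_l|\le1\}},\qquad b=\sum_{l\ge1,\ i_l=i}|u_l|\chi_{\{|u_l|>1\}}.
$$

Here $\|b\|_{L^1(\nu_i)}\le3E$ and $\|a_k\|_{L^2(\nu_i)}\le\sum_{l\le k}\sqrt{3e_l}$. For every fixed $l_0$, the Cauchy–Schwarz inequality gives

$$
\limsup_{k\to\infty}k^{-1/2}\sum_{l\le k}\sqrt{e_l}\le\Big(\sum_{l>l_0}e_l\Big)^{1/2}.
$$

Therefore $\|a_k\|_{L^2(\nu_i)}^2=o(k)$. The function $\Phi_k$ is increasing in $|t|$ and satisfies $\Phi_k(2t)\le4\Phi_k(t)$, so

$$
\int\Phi_k(f_{i,k})\,d\nu_i\le\frac4k\|a_k\|_{L^2(\nu_i)}^2+4\int\Phi_k(b)\,d\nu_i.
$$

The last integral tends to zero by dominated convergence. This proves (A.4).

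**Step 3: small residuals along a subsequence.** Put $\delta_k=\max_ih(Q_iP_k,\nu_i)$. For each $i$, some $l\in\{k+1,\dots,k+L\}$ has $Q_iP_l=\nu_i$. The triangle inequality gives $\delta_k\le\sum_{l=k+1}^{k+L}\sqrt{e_l}$, and so $\sum_k\delta_k^2\le L^2E$.

Since $\sum_k1/k=\infty$, there is a subsequence along which $k\delta_k^2\to0$. The limits in Step 4 are taken along this subsequence.

**Step 4: truncation.** Define

$$
B_{i,k}=\{|f_{i,k}|>k\},\qquad G_k=\bigcap_i\{Q_i\notin B_{i,k}\}.
$$

Let $\varphi_{i,k}$ equal $f_{i,k}$ off $B_{i,k}$ and $0$ on $B_{i,k}$. By the definition of $\eta_k$,

$$
|\varphi_{i,k}|\le k,\qquad\|\varphi_{i,k}\|_{L^2(\nu_i)}^2\le k\eta_k,\qquad k\,\nu_i(B_{i,k})\le\int_{B_{i,k}}|f_{i,k}|\,d\nu_i\le\eta_k.
$$

Now (A.1) yields

$$
kP_k(G_k^c)\le2r(\eta_k+k\delta_k^2)\longrightarrow0 \tag{A.5}
$$

and

$$
\Big|\int\varphi_{i,k}(Q_i)\,dP_k-\int f_{i,k}\,d\nu_i\Big|\le2\sqrt{\eta_k\,k\delta_k^2}+k\delta_k^2+\eta_k\longrightarrow0. \tag{A.6}
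$$

The function $\sum_i\varphi_{i,k}(Q_i)$ equals $\log p_k$ on $G_k$ and is bounded in absolute value by $rk$ everywhere. With $\bar p_k=p_k\chi_{G_k}$, it follows from (A.3), (A.5) and (A.6) that

$$
\int\bar p_k\log\bar p_k\,dP_{\mathrm p}=\int_{G_k}\sum_i\varphi_{i,k}(Q_i)\,dP_k\longrightarrow E. \tag{A.7}
$$

**Step 5: passage to the limit.** The function $t\log t$ is bounded below and superlinear. By (A.7), the $\bar p_k$ in our subsequence are therefore uniformly integrable. By the Dunford–Pettis theorem, a further subsequence converges weakly in $L^1(P_{\mathrm p})$ to some $p_*\ge0$.

Set $dP_*=p_*\,dP_{\mathrm p}$. Since $P_k(G_k^c)\to0$ and $\delta_k\to0$ along this subsequence,

$$
P_*(Q_i^{-1}(B))=\lim P_k(G_k\cap Q_i^{-1}(B))=\nu_i(B)
$$

for all measurable $B\subset\mathcal D_i$. Thus $P_*\in\mathcal P$.

The functional $p\mapsto\int p\log p\,dP_{\mathrm p}$ is convex and, by Fatou's lemma, lower semicontinuous in $L^1$. It is therefore weakly lower semicontinuous, and (A.7) gives $D(P_*\|P_{\mathrm p})\le E$. Together with Step 1, this proves (2.1) and shows that $P_*$ is a minimizer.

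For any minimizer, (A.2) and Pinsker's inequality give (2.2) along the full sequence. In particular, the minimizer is unique. Finally, if $P\in\mathcal P$ has $D(P\|P_{\mathrm p})<\infty$, then lower semicontinuity of relative entropy and (A.2) give $D(P\|P_*)\le\liminf_kD(P\|P_k)<\infty$. Hence $P\ll P_*$. ∎

### A.2. Proof of Theorem 3.3

For a tuple $f=(f_1,\dots,f_r)$ of real measurable functions, write $Tf=\sum_if_i(X_i)$. We identify functions $f_i$ that agree $\nu_i$-a.e. We first treat bounded pair densities.

**Lemma A.1.** *Suppose that, for some $M\ge1$, the law of $(X_i,X_j)$ is at most $M\nu_i\otimes\nu_j$ whenever $i\ne j$. Then the measurable tuples with $Tf=0$ a.s. form a finite dimensional space, and the range of $T$ is closed under convergence in probability.*

*Proof.* Consider first $T:\bigoplus_iL^2(\nu_i)\to L^2(P)$. The diagonal blocks of $T^*T$ are identities. The other blocks are integral operators with bounded kernels, and so are compact. Thus $T^*T$ is a nonnegative compact perturbation of the identity. Its kernel $\mathcal N$ is finite dimensional, and for some $C_0$,

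$$
\min_{a\in\mathcal N}\|f-a\|_2\le C_0\|Tf\|_2\qquad\text{for square integrable }f. \tag{A.8}
$$

Now let $f$ be merely measurable. Put $\gamma=1/(2rM)$ and

$$
s(f)=\min\{s\ge0:\ \nu_i(|f_i|>s)\le\gamma\text{ for all }i\}<\infty.
$$

Suppose that $P(|Tf|>t)\le\epsilon$, where $t,\epsilon\ge0$. Write $s=s(f)$ and $A_i=\{|f_i|>rs+t\}$. If $X_i\in A_i$, then either $|Tf|>t$ or $|f_j(X_j)|>s$ for some $j\ne i$. Hence

$$
\nu_i(A_i)\le\epsilon+(r-1)M\gamma\,\nu_i(A_i)\le\epsilon+\tfrac12\nu_i(A_i),
$$

so that

$$
\nu_i\big(|f_i|>r\,s(f)+t\big)\le2\epsilon. \tag{A.9}
$$

With $t=\epsilon=0$, this shows that every measurable tuple with $Tf=0$ is bounded, and so belongs to $\mathcal N$. This proves the first assertion.

Next let $t>0$ and $\bar f_i=f_i\chi_{A_i^c}$. We have $|T\bar f|\le r(rs+t)$ everywhere, and $|T\bar f|\le t$ outside an event of probability at most $(2r+1)\epsilon$. By (A.8), some $a\in\mathcal N$ satisfies

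$$
\|\bar f-a\|_2\le C_0\Big(t+r(rs+t)\sqrt{(2r+1)\epsilon}\Big).
$$

If $\epsilon\le\gamma/4$, then (A.9) and Chebyshev's inequality give $s(f-a)\le\sqrt{2/\gamma}\,\|\bar f-a\|_2$. So there are constants $\epsilon_0,C_1>0$, independent of $f$ and $t$, such that

$$
s(f-a)\le\tfrac12s(f)+C_1t\qquad\text{when }\epsilon\le\epsilon_0.
$$

Since $T(f-a)=Tf$, we may repeat the argument with $f-a$ in place of $f$. After finitely many repetitions, we obtain $a\in\mathcal N$ with $s(f-a)\le3C_1t$. Applying (A.9) to $f-a$, with $C=3rC_1+1$, we conclude that

$$
P(|Tf|>t)\le\epsilon\le\epsilon_0\quad\Longrightarrow\quad\max_i\nu_i(|f_i-a_i|>Ct)\le2\epsilon\ \text{ for some }a\in\mathcal N. \tag{A.10}
$$

Finally, suppose that $Tf^{(k)}\to g$ in probability. Pass to a subsequence with

$$
P\big(|T(f^{(k+1)}-f^{(k)})|>2^{-k}\big)\le2^{-k}\epsilon_0.
$$

For each difference, choose $a^{(k)}\in\mathcal N$ by (A.10). By the Borel–Cantelli lemma, the $i$th component of

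$$
f=f^{(1)}+\sum_{k\ge1}\big(f^{(k+1)}-f^{(k)}-a^{(k)}\big)
$$

converges $\nu_i$-a.e. The images of the partial sums under $T$ are the $Tf^{(k)}$, so $Tf=g$ a.s. ∎

The next lemma is a measure-theoretic version of passing to a subgraph of large minimum degree.

**Lemma A.2.** *Under the hypothesis of Theorem 3.3, there are increasing events $\Omega_\ell$ with $P(\Omega_\ell)\to1$ and the following property. If $P(\Omega_\ell)>0$, then under $P(\cdot\,|\,\Omega_\ell)$ the law of each pair $(X_i,X_j)$, $i\ne j$, is at most $\ell^3$ times the product of its marginals.*

*Proof.* Let $c_{ij}$ be the density of $(X_i,X_j)$ with respect to $\nu_i\otimes\nu_j$, and put

$$
W_\ell=\{c_{ij}(X_i,X_j)\le\ell\text{ for all }i\ne j\}.
$$

These events increase, and $P(W_\ell)\to1$. Call an event $A$ *$\ell$-thick* if $P(A\,|\,X_i)\ge1/\ell$ a.s. on $A$ for every $i$.

Start with $A=W_\ell$. Cycling through the indices $i$ indefinitely, replace $A$ by $A\cap\{P(A\,|\,X_i)\ge1/\ell\}$. Such a step removes probability at most $P(H)/\ell$, where

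$$
H=\{0<P(A\,|\,X_i)<1/\ell\}.
$$

After that step, the conditional probability of the remaining event given $X_i$ is zero on $H$, and it stays zero. Hence the events $H$ arising from a fixed index $i$ are a.s. disjoint. The total probability removed is therefore at most $r/\ell$.

The conditional probabilities decrease to those of the limiting event $A^{(\ell)}$, so $A^{(\ell)}$ is $\ell$-thick. Set $\Omega_\ell=A^{(1)}\cup\dots\cup A^{(\ell)}$. This event is $\ell$-thick, lies in $W_\ell$, and has probability at least $P(W_\ell)-r/\ell$.

Write $P(\Omega_\ell\,|\,X_i)=\theta_{i,\ell}(X_i)$ and $E_{i,\ell}=\{\theta_{i,\ell}>0\}$. Thickness gives $\theta_{i,\ell}\ge1/\ell$ a.e. on $E_{i,\ell}$. The conditional marginals are $\nu_{i,\ell}=\theta_{i,\ell}\nu_i/P(\Omega_\ell)$. Since $\Omega_\ell\subset W_\ell$, the conditional law of $(X_i,X_j)$ is at most

$$
\frac{\ell}{P(\Omega_\ell)}\,(\chi_{E_{i,\ell}}\nu_i)\otimes(\chi_{E_{j,\ell}}\nu_j)\le\ell^3\,\nu_{i,\ell}\otimes\nu_{j,\ell}.\qquad∎
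$$

*Proof of Theorem 3.3.* We combine the representations on the events $\Omega_\ell$ by the standard Mittag-Leffler argument. Discard the finitely many $\ell$ with $P(\Omega_\ell)=0$. The measure $\nu_{i,\ell}$ is equivalent to the restriction of $\nu_i$ to $E_{i,\ell}$. Up to null sets, the $E_{i,\ell}$ increase to a set of full $\nu_i$-measure.

Suppose that $Tf^{(k)}\to g$ in probability. The same convergence holds conditionally on each $\Omega_\ell$. Let $V_\ell$ be the set of tuples $f$, with $f_i$ defined a.e. on $E_{i,\ell}$, such that $Tf=g$ a.s. on $\Omega_\ell$. By Lemmas A.1 and A.2, $V_\ell$ is a nonempty finite dimensional affine space.

For $\ell'\ge\ell$, restriction maps $V_{\ell'}$ into $V_\ell$. As $\ell'$ increases, the images form a decreasing sequence of nonempty affine subspaces. By finite dimensionality, they are eventually equal to a fixed nonempty $V_\ell^*$. Restriction maps $V_{\ell+1}^*$ onto $V_\ell^*$, because both are images of $V_{\ell'}$ for large $\ell'$.

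We may therefore choose elements of the $V_\ell^*$ successively, each extending the previous one. They define a measurable tuple $f$ with $Tf=g$ a.s. on every $\Omega_\ell$, and hence a.s. on $\Omega$. ∎

### A.3. Proof of Theorem 3.2

*Part 1.* Theorem 2.3, applied with the prior $P_1=U_1P_{\mathrm p}$ and the schedule $i_2,i_3,\dots$, shows that all updates are defined. It also shows that $\|P_k-P_\Lambda\|^2\le2\sum_{l>k}e_l\to0$. We have $P_\Lambda\ll P_1\ll P_{\mathrm p}\ll\mu_\Lambda$, so $\rho_\Lambda$ exists.

If $P_{k-1}$ has density $\rho_{k-1}$, then $Q_iP_{k-1}$ has density $\mathcal C_{Q_i}[\rho_{k-1}]$ by (3.1). The definition of the update then shows that $P_k$ has the density (3.2). Part 1 follows by induction.

*Part 2.* By (3.1) with $F=(Q_i,Q_j)$, the law of this pair under $P_\Lambda$ has a Lebesgue density. That law is concentrated on $\{\rho_{\mathcal D_i}>0\}\times\{\rho_{\mathcal D_j}>0\}$, so it is absolutely continuous with respect to $\nu_i\otimes\nu_j$.

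As in (A.3), $\rho_k=\rho_{\mathrm p}\exp\sum_if_{i,k}(Q_i)$, where each $f_{i,k}$ is finite $\nu_i$-a.e. Along a subsequence, $\rho_k\to\rho_\Lambda$ a.e. Along that subsequence,

$$
\sum_if_{i,k}(Q_i)\longrightarrow\log(\rho_\Lambda/\rho_{\mathrm p})\qquad P_\Lambda\text{-a.s.},
$$

and the limit is finite $P_\Lambda$-a.s. Theorem 3.3 provides real Borel functions $f_i$ with $\log(\rho_\Lambda/\rho_{\mathrm p})=\sum_if_i(Q_i)$ a.e. on $S$.

Set $w_i=e^{f_i}\chi_{\{\rho_{\mathcal D_i}>0\}}$. Since $\rho_{\mathcal D_i}(Q_i)>0$ a.e. on $S$, we obtain (3.3).

Now apply (3.1) with $F=Q_i$ to the right side of (3.3). The factor $w_i(Q_i)$ is constant on each contour and $Q_iP_\Lambda=\nu_i$, so $w_i\tilde\rho_i=\rho_{\mathcal D_i}$ a.e. Where $\rho_{\mathcal D_i}>0$, we have $0<w_i<\infty$, and (3.4) follows. Elsewhere, both $w_i$ and the quotient in (3.4) are zero.

*Part 3.* The last assertion of Theorem 2.3, with the prior $P_1$, shows that every admissible solution is absolutely continuous with respect to $P_\Lambda$. It is therefore concentrated on $S$.

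Up to a null set, $S\subset\{\rho_{\mathrm p}\prod_i\rho_{\mathcal D_i}(Q_i)>0\}$. Under the additional hypothesis, these sets agree a.e. Then $\rho_{\mathrm p}\prod_iw_i(Q_i)$ vanishes a.e. off $S$, so (3.3) holds without $\chi_S$. Repeating the last paragraph of the proof of part 2 gives (3.4) without $\chi_S$. ∎

### A.4. Proof of Theorem 4.1

*The limit in $N$.* Fix $k$ and $K$, and condition on the data. For each $i$, merge all cubes that contain no observation into one cell, which does not change $\hat U_{i,K}$. The sets $\bigcap_iQ_i^{-1}(I_i)$, with $I_i$ ranging over the cells for experiment $i$, form a finite partition of $\Lambda$. Discard its members of prior probability zero, since a.s. they contain no sample point.

Consider a measure that is concentrated on the remaining members and gives each of them positive mass. The $k$ updates multiply it by a constant on each member. These constants are continuous functions of the vector of masses, because the pattern of zero denominators does not depend on that vector. The strong law of large numbers therefore gives

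$$
\lim_{N\to\infty}\hat P_{k,K,N}(A)=P_{k,K}(A)\quad\text{a.s.},\qquad P_{k,K}:=\hat U_{i_k,K}\cdots\hat U_{i_1,K}P_{\mathrm p}.
$$

*The limit in $K$.* A cubic histogram converges a.s. in $L^1$ to the underlying density when $\tau_K\to0$ and $K\tau_K^{m_i}\to\infty$ [8, Chap. 3]. Thus, a.s.,

$$
\Delta_K:=\max_i\sum_I|\hat\nu_{i,K}(I)-\nu_i(I)|\longrightarrow0.
$$

On this event, we show by induction on $k$ that $\|P_{k,K}-P_k\|\to0$. The case $k=0$ is trivial.

Let $i=i_k$ and $\epsilon>0$. With $v_k$ as in Sec. A.1, choose a continuous, compactly supported $\varphi\ge0$ with $\|v_k-\varphi\|_{L^1(Q_iP_{k-1})}<\epsilon$. On each cube, let $\varphi_K$ equal the value of $\varphi$ at the center. Define $dR_K=\varphi_K(Q_i)\,dP_{k-1,K}$. Since $\varphi_K\to\varphi$ uniformly, the induction hypothesis gives $\limsup_K\|R_K-P_k\|\le\epsilon$.

On each set $Q_i^{-1}(I)$, both $P_{k,K}$ and $R_K$ are constant multiples of $P_{k-1,K}$. Using $Q_iP_k=\nu_i$, we obtain

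$$
\|P_{k,K}-R_K\|\le\sum_I|\hat\nu_{i,K}(I)-Q_iR_K(I)|\le\Delta_K+\|P_k-R_K\|.
$$

Hence $\limsup_K\|P_{k,K}-P_k\|\le2\epsilon$. Since $\epsilon$ is arbitrary, the induction is complete.

*The limit in $k$.* Theorem 2.3, applied with the prior $P_1$, gives $P_k(A)\to P_\Lambda(A)$. ∎
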